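# On the ambiguous atoms of an arbitrary overcomplete dictionary, and how few they are

Claude

*Autonomous unpublished manuscript*

**Abstract**

A rich enough set of $L$-sparse signals determines its dictionary $A\in\mathbb R^{n\times k}$ when every $2L$ atoms are linearly independent. We ask what the signals determine when $A$ is only known to have full rank and no parallel atoms. The signals are noiseless and generic, and they sample every independent support. Call an atom *ambiguous* if at least one $L$-sparse factorization with $k$ atoms omits it. We show that ambiguity is governed by the redundancy $\rho=k/n$. If $L+\log_2k\le n/60$, at most $(1+\varepsilon)(\rho-1)$ atoms are ambiguous, and they span a subspace of dimension at most $(1+\varepsilon)\log_2\rho$. Here $\varepsilon\le 2/13$, and $\varepsilon\to0$ when $L+\log k=o(n)$. The leading constant of the dimension bound is optimal. That of the count is optimal for $\rho\ge4n$, and it drops to exactly $1/2$ when $\rho\to\infty$ and $\rho L=o(n)$. We also show that for $L\le n/2$ and any $k'$, a single factorization with $k'$ atoms omits at most $54k'/n$ true atoms.

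*Keywords:* Dictionary; Sparse representation; Uniqueness; Spark; Redundancy; Incidence geometry

## 1. Introduction

Let $A\in\mathbb R^{n\times k}$ be a full-rank dictionary, and let
$$B=AX, \tag{1}$$
where each column of $X$ has at most $L$ non-zeros. Aharon, Elad and Bruckstein [1] proved that a sufficiently rich $B$ determines $A$, up to the order and signs of its normalized columns, provided that
$$\sigma\{A\}>2L. \tag{2}$$
The spark $\sigma\{A\}$ is the size of the smallest linearly dependent set of columns.

Structured dictionaries often violate (2). The experiments in [1] use an undecimated Haar dictionary as a benchmark, with $L=10$. Haar wavelets satisfy short relations such as
$$(1,1,-1,-1)=(1,-1,0,0)+2(0,1,-1,0)+(0,0,1,-1),$$
and one such relation rules out (2) for all $L\ge2$. Without (2), uniqueness can indeed fail. If $p$ is an atom and the other atoms come in pairs $a,\ a+p$, then $p$ can be replaced by any vector.

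This suggests the following question. *For an arbitrary dictionary, how many atoms are left undetermined by its sparse signals, and where can they lie?* Different factorizations may omit different atoms, so we want to bound the set of all atoms omitted by at least one of them.

For data that sample every support, the answer depends on the redundancy $\rho=k/n$. When $L+\log_2k\le n/60$, there are at most about $\rho$ such atoms, and they lie in a subspace of dimension at most about $\log_2\rho$. Every other atom appears in every factorization.

Sections 2 and 3 review the geometric tools and the earlier uniqueness results. Section 4 bounds the number of atoms lost by one factorization of any size. Section 5 contains the main theorem. Section 6 shows that the bounds are sharp and applies them to specific dictionaries.

*Note:* All matrices are real. Our claims concern the dictionary only, since without (2) a signal may have several sparse representations over $A$ itself.

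## 2. Prior art—Dependencies among atoms

### 2.1. Preliminaries

A *point* is a non-zero vector up to scaling, and a dictionary is treated as a finite set of points. A *plane* is a two-dimensional subspace, and $\langle\cdot\rangle$ denotes the span. For a set of points $S$ and a subspace $G$, let $S/G$ be the set of distinct images of $S\setminus G$ in the quotient by $G$. A point and its image are denoted by the same letter.

For distinct points $p$ and $a$, we say that $a$ is *$p$-paired in $S$* if the plane $\langle p,a\rangle$ contains a point of $S$ other than $p$ and $a$.

Given a subspace $W$, the points of $S\setminus W$ split into *fibers* according to their image modulo $W$. After rescaling, each fiber $T$ is a subset of a translate of $W$. For $p\in W$, a member $a$ of $T$ is $p$-paired exactly when the line $a+\mathbb Rp$ contains a second member of $T$.

### 2.2. Projecting from a point

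The first lemma says that projecting a well-spread set from a typical member merges few points. It is a relative form of an inequality of de Borbon and Panov [2]. The proof uses the normalization of Barthe [3] and Forster [4], which Kroeker and Lund [5] also combine with the contraction of a subspace. We claim no novelty for the lemma, and prove it in the form needed here.

**Lemma 1.** *Let $S$ be a finite set of points, $F$ a subspace, and $R=S\setminus F\ne\emptyset$. Let $\theta$ be rational, and suppose that every subspace $F'\supseteq F$ contains at most $\theta\dim(F'/F)$ points of $R$. Then the mean of $|S|-|S/a|$ over $a\in R$ is at most $2\theta-1$.*

**Proof.** Represent each $a\in R$ by a non-zero vector $v_a$ in the quotient by $F$, written in some coordinates. Write $\theta=\alpha/\beta$ with positive integers, and take $\beta$ copies of each $v_a$. The Rado–Horn theorem [6] states that a finite family of vectors splits into $\alpha$ independent sets if each subfamily has size at most $\alpha$ times its rank. Our family therefore splits in this way.

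Let $\Sigma$ be positive definite with eigenvalues $s_i$. For each of the independent sets $I$, Hadamard's inequality gives $\prod_{a\in I}v_a^T\Sigma v_a\ge c_I\prod_i\min(s_i,1)$, with $c_I>0$ independent of $\Sigma$. Hence, for $\theta'>\theta$,
$$f(\Sigma)=\sum_{a\in R}\log v_a^T\Sigma v_a-\theta'\log\det\Sigma+\operatorname{tr}\Sigma\ \ge\ -C+\sum_i\big(\theta\log\min(s_i,1)-\theta'\log s_i+s_i\big).$$
Each term of the last sum is bounded below and tends to infinity as $s_i\to0$ or $s_i\to\infty$. So $f$ has a minimizer. Its gradient vanishes there, which says that the unit vectors $u_a=\Sigma^{1/2}v_a/\|\Sigma^{1/2}v_a\|$ satisfy $\sum_a u_au_a^T=\theta'I-\Sigma$. It follows that
$$\sum_{a\ne b}(u_a^Tu_b)^2\le(\theta'-1)|R|. \tag{3}$$

Consider a plane $\Pi$ spanned by two points of $S$. Suppose it contains $m$ points of $S$, of which $l\ge1$ lie in $R$. Let $\Phi_\Pi$ be the part of the sum (3) with $a,b\in\Pi$.

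If $\Pi\cap F=0$, then $m=l$. The corresponding $u_a$ lie in a plane, so $\Phi_\Pi\ge l^2/2-l$. Otherwise $m\le l+1$ and the $u_a$ are parallel, so $\Phi_\Pi=l(l-1)$. In both cases $l(m-2)\le2\Phi_\Pi$.

Finally, $|S|-1-|S/a|$ is the sum of $m-2$ over the planes through $a$. Sum this over $a\in R$, apply (3), and let $\theta'\to\theta$. □

Suppose that $S$ spans a space of dimension $d$, and put $\theta=|S|/d$. The function $|S\cap F|-\theta\dim F$ takes the same value at the zero subspace and at the whole space, so some proper subspace maximizes it. That subspace satisfies the hypothesis of Lemma 1. Thus some $a\in S$ has
$$|S/a|\ge(1-2/d)|S|. \tag{4}$$
Alon and Pinchasi [7] use a bound of this form, obtained from fractional Sylvester–Gallai theorems, to project repeatedly while keeping many points.

### 2.3. Parallel chords

The next facts are also standard. Part (ii) is a form of Han's inequality [8], and a bound of this kind underlies the lower bounds for two-query locally decodable codes [9]. Part (iii) is familiar from discrete tomography [10].

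**Lemma 2.** *Let $T$ be a fiber with respect to $W$, and let all directions below be points of $W$.*

(i) *A member of $T$ is $p$-paired for at most $|T|-1$ directions $p$.*

(ii) *If $p_1,\dots,p_r$ are independent, a uniformly random member of $T$ is $p_i$-paired for at most $\log_2|T|$ indices $i$ on average.*

(iii) *If there are $u$ directions $p$ for which every member of $T$ is $p$-paired, then $|T|\ge2u$.*

**Proof.** Part (i) is clear.

For (ii), write the random member $\xi$ in a basis of $W$ that extends $p_1,\dots,p_r$. The chain rule for entropy gives $\log_2|T|\ge\sum_{i\le r}H(\xi_i\mid\xi_j,\ j\ne i)$. The $i$th term is at least the probability that $\xi$ is $p_i$-paired.

Part (iii) is clear for $u\le1$. Otherwise, map $W$ linearly to $\mathbb R^2$ so that the $u$ directions stay non-zero and distinct. Both supporting lines in each direction contain two points of the image of $T$. Its convex hull therefore has at least $2u$ edges. □

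## 3. Prior art—Uniqueness of the dictionary

The proof in [1] identifies the subspaces spanned by $L$ atoms and recovers the atoms as their intersections. Hillar and Sommer [11] gave further guarantees under (2). Sharper sample bounds are known for linearly independent atoms [12,13]. Peng, Kleinberg and Garg [14] let the size and sparsity of the competing dictionary vary, assuming a lower restricted isometry property for both dictionaries. Giryes and Elad [15] allow dependencies among atoms, but their dictionary is known and their goal is to recover a signal.

The closest work is that of Garfinkle and Hillar [16]. They replace (2) by the existence of a family of supports with three properties: every atom lies in the same number $\delta$ of supports, these supports intersect in that atom alone, and the union of any two supports is linearly independent. They prove that a competitor with $k'$ atoms retains $k-(\delta-1)(k'-k)$ true atoms. Their theorem tolerates noise and needs few supports, and ours does neither. However, it guarantees no atom once $k'\ge2k$ and $L\ge2$. Its hypothesis also implies uniqueness at $k'=k$, so it cannot apply to a dictionary with an ambiguous atom.

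We know of no earlier bound on the undetermined part of an arbitrary dictionary.

## 4. Atoms lost by one factorization

We compare (1) with a factorization $B=A'X'$, where $A'$ has $k'$ columns and each column of $X'$ has at most $L$ non-zeros. Nothing else is required of $A'$. We assume the following.

1. *Support:* $A$ has rank $n$ and no parallel columns, and $2\le L<n$.
2. *Richness:* For every set of $L$ independent atoms, $B$ includes more than $nk'$ signals built from that set.
3. *Non-degeneracy:* The coefficients of these signals are algebraically independent over the field generated by the entries of $A$. This holds with probability one when they have a joint density.

Say that $A'$ *covers* $A$ if every $L$-dimensional subspace spanned by atoms of $A$ is also spanned by atoms of $A'$.

**Lemma 3.** *Under these assumptions, a factorization $B=A'X'$ exists if and only if $A'$ covers $A$.*

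**Proof.** Every signal lies in a subspace spanned by $L$ independent atoms of $A$, so a cover gives a factorization.

Conversely, suppose that a factorization exists and that such a subspace $F$ is not spanned by atoms of $A'$. Then no span of $L$ atoms of $A'$ contains $F$. Each of the $N_0>nk'$ signals assigned to $F$ lies in one of these spans. Its coefficients therefore satisfy a non-trivial linear equation over the field generated by $A$ and $A'$. Comparing transcendence degrees over the field of $A$ gives $N_0L\le nk'+N_0(L-1)$, a contradiction. □

Atoms in $A\setminus A'$ are called *lost*, and atoms in $A'\setminus A$ are called *new*. For a sequence of atoms $a_1,a_2,\dots$ we write $G_j=\langle a_1,\dots,a_j\rangle$, with $G_0=0$.

**Lemma 4.** *Let $A'$ cover $A$, let $p$ be lost, and let $p,a_1,\dots,a_m$ be independent atoms of $A$. For all but at most $L-2$ indices $j$, the set $A'$ contains an atom $p+g_j$ with $g_j\in G_j\setminus G_{j-1}$. Equivalently, $a_j$ is $p$-paired in $A'/G_{j-1}$.*

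**Proof.** Suppose that $J$ is a set of $L-1$ exceptional indices. The subspace $\langle p,\ a_j: j\in J\rangle$ is spanned by atoms of $A'$. One of them has a non-zero coordinate along $p$, so it can be written as $p+g$ with $g\in\langle a_j:j\in J\rangle$. Since $p$ is lost, $g\ne0$. The largest index occurring in $g$ is then not exceptional. □

We call the atoms $p+g_j$ *witnesses* for $p$. They are linearly independent, and all have the image $p$ modulo $G_m$.

**Theorem 1.** *Under the above assumptions, the number $t$ of lost atoms satisfies*
$$t\le\frac{27\,n^2k'}{4(n-L)^3}. \tag{5}$$
*In particular, $t\le54k'/n$ for $L\le n/2$. Moreover, $t=0$ whenever $k'<2n-L$.*

**Proof.** Let $M$ be the set of lost atoms, and fix $m$ with $L-1\le m\le n-2$. We choose $a_1,\dots,a_m\in A$ in turn.

If $M/G_j$ does not span the quotient, take $a_{j+1}$ outside its span. No points are then merged. Otherwise take the atom given by (4), with $d=n-j$. This yields
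$$|M/G_m|\ge t\prod_{j<m}\Big(1-\frac2{n-j}\Big).$$
Choose one lost atom above each point of $M/G_m$. Their witnesses have distinct images modulo $G_m$. Hence $A'$ contains
$$\lambda\ge t\,\frac{(n-m)(n-m-1)}{n(n-1)}\quad\text{disjoint independent sets of size } m-L+2. \tag{6}$$
Take $m-L+2=\lceil(n-L)/3\rceil$. Then $n-m-1\ge2(n-L)/3$, and $k'\ge\lambda(m-L+2)$ gives (5).

For the last claim, extend a lost atom $p$ to a basis $p,a_1,\dots,a_{n-1}$ of atoms of $A$. Let $n_j$ count the atoms of $A'$ whose last non-zero coordinate is along $a_j$. The span of $p$ and any $L-1$ of the $a_j$ contains at least $L$ atoms of $A'$, none equal to $p$. So the $L-1$ smallest $n_j$ sum to at least $L$, and each of the remaining $n-L$ is at least $2$. Thus $k'\ge2n-L$. □

## 5. The atoms that all factorizations share

From now on $k'=k$. By Lemma 3, an atom is ambiguous exactly when some cover with at most $k$ atoms loses it. Let $D$ be the set of ambiguous atoms. The dictionary is unique if and only if $D=\emptyset$.

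Theorem 1 does not bound $|D|$, because each ambiguous atom may have its own cover with its own new atoms. The following is our main result.

**Theorem 2.** *Under the assumptions of Section 4, let $L+\log_2k\le n/60$, and put*
$$\rho=\frac kn,\qquad \gamma=1-\frac{3L+8\log_2k}{n}\ \ge\ \frac{13}{15}.$$
*Then*
$$|D|\le\frac{\rho-1}{\gamma},\qquad \dim\langle D\rangle\le\frac{\log_2\rho}{\gamma}. \tag{7}$$

**Proof.** Assume that $D\ne\emptyset$. Let $\tau\ge1$ be the largest number of atoms lost by a cover of size at most $k$, and let $A^*$ attain it. For each $p\in D$, fix such a cover $A_p$ that loses $p$. Each of these covers has at most $\tau$ new atoms.

The proof has three stages: (i) limit the help that new atoms can give; (ii) obtain a rough bound on $\dim\langle D\rangle$; and (iii) use it to derive (7). The cover $A^*$ plays a double role. Its loss $\tau$ bounds the number of new atoms, and it also forces $A$ to be large in many independent directions.

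*Stage 1: Limiting the new atoms*

Let $p\in D$, and let $G$ be a subspace not containing $p$. Call a point $a\ne p$ of $A/G$ *repaired for $p$* if it is $p$-paired in $A_p/G$ but not in $A/G$.

In that case there is a new atom $q$ of $A_p$ such that $\langle p,q\rangle$ is a plane modulo $G$, and $a$ is its only point in $A/G$ other than $p$. So each new atom accounts for at most one repaired point, and at most $\tau$ points of $A/G$ are repaired for $p$.

*Stage 2: A rough bound on the dimension*

We show that $\dim\langle D\rangle<8\log_2k$. Otherwise, let $r=\lceil8\log_2k\rceil$, choose independent atoms $p_1,\dots,p_r\in D$, and let $W$ be their span. We will construct $a_1,\dots,a_{2L-3}$ with too few pairings to satisfy Lemma 4.

Apply (6) to $A^*$ with $m=\lfloor2n/5\rfloor$. Since $n\ge10$, this gives $\lambda\ge\tau/3$ disjoint independent sets, each of size at least $2n/5-L+1$. Let $P_0\subseteq A$ be their union with the new atoms removed. Then $|P_0|\ge\lambda(2n/5-L-2)$, and every subspace $F$ contains at most $\lambda\dim F$ points of $P_0$.

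After $j$ steps we will have atoms $a_1,\dots,a_j$ and a set $P_j\subseteq A/G_j$ such that:

(a) $a_1,\dots,a_j$ are independent modulo $W$;

(b) $|P_j|\ge\lambda(2n/5-L-2-8j)$;

(c) every subspace $F$ with $W+G_j\subseteq F\subseteq\mathbb R^n$ contains at most $\lambda\dim F$ points of $P_j$.

Dimensions here are measured in $\mathbb R^n$, and a point of $P_j$ is said to lie in $F$ if it lies in $F/G_j$.

Suppose that (a)–(c) hold for some $j\le2L-4$. Choose $F\supseteq W+G_j$ to maximize $|P_j\cap F|-2\lambda\dim F$. Comparing with $W+G_j$ and using (c) gives $\dim F\le2(r+j)$, and hence $|P_j\cap F|\le2\lambda(r+j)$. Since $2n/5\ge24(L+\log_2k)$,
$$|P_j\setminus F|\ge\lambda\big(2n/5-L-2-10j-2r\big)\ge24\lambda\ge8\tau. \tag{8}$$
By maximality, $P_j$ and $F$ satisfy the hypothesis of Lemma 1 with $\theta=2\lambda$.

Now consider the fibers of $A/G_j$ with respect to the image of $W$. In each fiber, replace the points of $P_j$ by a uniformly random subset of that fiber of the same size. Leave the points in $W+G_j$ unchanged, and call the result $P'$. The number of points in any subspace containing $W+G_j$ is unchanged. So (b), (c), (8) and the hypothesis of Lemma 1 hold for every outcome of $P'$.

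Choose $a$ uniformly from $P'\setminus F$. Averaged over $P'$, the distribution of $a$ is uniform within each fiber of $A/G_j$. By (8), it gives each point probability at most $1/(8\tau)$. Define
$$Y=|P'|-|P'/a|,\qquad Z=\#\{i: a\text{ is }p_i\text{-paired in }A_{p_i}/G_j\}.$$
Lemma 1 gives $\mathbb EY\le4\lambda$. Lemma 2(ii) and Stage 1 give
$$\mathbb EZ\le\log_2k+r/8\le r/4.$$
Some outcome therefore has $Y/(4\lambda)+4Z/r\le2$. As both terms are non-negative, this outcome has $Y\le8\lambda$ and $Z\le r/2$. Let $a_{j+1}$ be an atom above $a$, and put $P_{j+1}=P'/a$. Properties (a)–(c) continue to hold.

After $2L-3$ steps, the values of $Z$ sum to at most $r(2L-3)/2$. By Lemma 4, each $p_i$ contributes at least $L-1$ to this sum. This is a contradiction.

*Stage 3: The sharp bounds*

Now let $W=\langle D\rangle$, $r=\dim W<8\log_2k$ and $d=n-r$. Fix a chain
$$W=H_0\subset H_1\subset\dots\subset H_d=\mathbb R^n,$$
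where each $H_j$ is spanned by $H_{j-1}$ and one atom of $A$. Call $H_j\setminus H_{j-1}$ the $j$th *layer*, and let $k_j\ge1$ be the number of atoms of $A$ in it. Since $W$ contains at least $r$ atoms, $\sum_jk_j\le k-r$.

Choose $a_1,\dots,a_d$ at random as follows. Given $G_{j-1}$, let $T_j$ be the image modulo $G_{j-1}$ of the atoms of $A$ in layer $j$. As $H_{j-1}=W\oplus G_{j-1}$, this is a fiber of $A/G_{j-1}$, and $|T_j|\le k_j$. Pick a uniformly random point of $T_j$, and let $a_j$ be an atom above it.

Call step $j$ *small* if $|T_j|\le\tau/2$, and let $s$ be the number of small steps. We bound $s$ using the $\tau$ atoms lost by $A^*$, all of which lie in $W$. Let $q_j$ be the number of new atoms of $A^*$ in layer $j$. By Lemma 2(i), $a_j$ is $p$-paired in $A^*/G_{j-1}$ for at most $|T_j|+q_j$ of these lost atoms $p$. Since $\sum_jq_j\le\tau$, Lemma 4 gives
$$\tau(d-L+2)\le(d-s)\tau+s\tau/2+\tau .$$
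Thus $s\le2(L-1)$ in every outcome.

Next fix $p\in D$, and let $q_{p,j}$ be the number of new atoms of $A_p$ in layer $j$. These numbers are not random, and they sum to at most $\tau$. Only a new atom in layer $j$ can repair a point of $T_j$. So at a step that is not small, the conditional probability that $a_j$ is repaired for $p$ is at most $2q_{p,j}/\tau$. The expected number of steps repaired for $p$ is therefore at most $2(L-1)+2=2L$. With Lemma 4, this gives
$$\mathbb E\,\#\{j: a_j\text{ is }p\text{-paired in }A/G_{j-1}\}\ \ge\ d-3L+2\ \ge\ \gamma n. \tag{9}$$

Summing (9) over $p\in D$ and applying Lemma 2(i), we obtain
$$\gamma n\,|D|\le\sum_j(k_j-1)\le k-n.$$
Summing (9) over a basis of $W$ chosen from $D$ and applying Lemma 2(ii), we obtain
$$\gamma n\,r\le\sum_j\log_2k_j\le n\log_2(k/n).$$
The last step is concavity, applied to $k_1,\dots,k_d$ together with $r$ further terms equal to $1$. This proves (7). □

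When the redundancy is smaller, there are too few new atoms to repair most fibers, and convexity halves the count.

**Theorem 3.** *Under the hypotheses of Theorem 2,*
$$2|D|\,\big(n-4\rho-\sqrt{3kL}\big)\le k .$$
*In particular, $|D|\le(1/2+o(1))\rho$ when $\rho L=o(n)$.*

**Proof.** Keep $W$, $r$, $d$, $\tau$ and $A_p$ as in Stage 3. Theorem 2 gives $r,\tau\le|D|\le2\rho$. Fix atoms $a_1,\dots,a_d$ that form a basis modulo $W$, and let $T_i$ now denote the fiber of $a_i$ in $A$. Call $i$ *bad for $p\in D$* if some member of $T_i$ is not $p$-paired in $A$.

Fix $p$. Discard the at most $\tau$ indices $i$ for which a new atom of $A_p$ has the image $a_i$ modulo $W$. Suppose that $s$ bad indices remain, and form a graph on them as follows. Whenever an atom of $A_p$ has at least two non-zero coordinates modulo $W$, all among these indices, join two of them. The graph has at most $k$ edges. By Turán's theorem, it has an independent set of size at least $s^2/(s+2k)\ge s^2/(3k)$.

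If $s\ge\sqrt{3kL}$, take an independent set $J$ of size $L-1$. For each $i\in J$, choose $b_i\in T_i$ that is not $p$-paired in $A$. As in Lemma 4, $A_p$ contains an atom $p+g$ with $0\ne g\in\langle b_i:i\in J\rangle$. Since $J$ spans no edge, $g$ is a multiple of a single $b_i$. That index was not discarded, so $p+g$ belongs to $A$. This contradicts the choice of $b_i$.

Each $p\in D$ therefore has at least $n-4\rho-\sqrt{3kL}$ indices that are not bad. By Lemma 2(iii), $|T_i|$ is at least twice the number of $p$ for which $i$ is not bad. Summing over $i$ completes the proof. □

## 6. Examples and applications

The examples below allow any $2\le L<n$, unless stated otherwise. We write $\mathbb R^n=W\oplus\langle e_1,\dots,e_{n-\dim W}\rangle$. To check that $A'$ covers $A$, it suffices to consider the independent supports that contain a lost atom.

*The threshold $2n-L$*

Let $W=\langle p\rangle$ and
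$$A'=\{e_i:i\le n-1\}\cup\{e_i+p:i\le n-L+1\}.$$
Obtain $A$ by replacing $e_1+p$ with $p$. Both dictionaries have $2n-L$ atoms. An independent support containing $p$ involves $L-1$ distinct indices $i$. One of them is at most $n-L+1$, and then $e_i$ and $e_i+p$ both lie in the span of the support. So $A'$ covers $A$, and the threshold in Theorem 1 is exact.

*Cubes*

Let $W=\mathbb R^r$, with coordinate vectors $p_1,\dots,p_r$. Let $A$ consist of the non-zero vectors $v\in\{0,1\}^r$ and all the vectors $e_i+v$ with $v\in\{0,1\}^r$. Then $k=2^r(n-r+1)-1<2^rn$.

Every atom other than $p_j$ is $p_j$-paired, by flipping its $j$th coordinate. So $A\setminus\{p_j\}$ covers $A$ for each $j$, and
$$\dim\langle D\rangle\ge r>\log_2\rho .$$
The leading constant of the dimension bound in (7) is therefore optimal.

*Polygons*

Let $W=\mathbb R^2$, and let $T\subset W$ be the vertex set of a regular $2s$-gon, with $s\ge2$. Its chords have $2s$ directions. Each of the $s$ *edge directions* pairs all the vertices. Each of the other $s$ directions pairs all but two.

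Let $A$ consist of the vectors $e_i+v$ with $v\in T$, these $2s$ directions, and $z$ further points of $W$. Then $k=2s(n-1)+z$, so for a given $k\ge4(n-1)$ we may take $s=\lfloor k/(2n-2)\rfloor$.

Removing all the edge directions leaves a cover. Indeed, a support inside $W$ spans $W$, which the remaining directions also span. Any other support contains some $e_i+v$, and each removed direction in it is the difference of $e_i+v$ and another atom in its span. Hence $|D|\ge s$. This matches Theorem 3 when $\rho\to\infty$ and $\rho L=o(n)$. It also shows that the order $k'/n$ in Theorem 1 is optimal.

Now let $s\ge2n$, which holds when $\rho\ge4n$, and let $p$ be any of the other $s$ chord directions. Remove $p$ together with the edge directions. Add $e_i+v+p$ for every $i$ and for both vertices $v$ that $p$ leaves unpaired. This is again a cover, and it has at most $k$ atoms. Hence $|D|\ge2s=(1+o(1))\rho$ as $n\to\infty$, which matches Theorem 2.

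*Large sparsity*

The bound on $|D|$ fails for $2L\ge n+2$. Take $W=\mathbb R^2$ and $s=L$. Use the polygon fibers $e_i+T$ for $n-L$ indices, and the single atom $e_i$ for the other $L-2$. In $W$, place the edge directions and any number $z\ge3$ of further points.

For each further point $p$, remove $p$ and the edge directions, and add $e_i+p$ for the $L-2$ single atoms. The result has at most $k$ atoms. To see that it is a cover, consider an independent support that contains a removed point.

- If its span contains $W$, the remaining points of $W$ replace the removed ones.
- Otherwise it has $L-1$ atoms outside $W$, no two in the same fiber. Since $L-1>L-2$ and $L-1>n-L$, these include both a polygon atom and a single atom. One of the two supplies the removed direction.

So at least $z$ of the $k=z+O(n^2)$ atoms are ambiguous. Theorem 2 therefore cannot be extended beyond $L\approx n/2$, although Theorem 1 applies to each individual factorization.

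*Dictionaries with symmetries*

An invertible linear map that permutes the atoms also permutes the covers, so it preserves $D$ and $\langle D\rangle$. Under the hypotheses of Theorem 2, this has two consequences:

- An atom whose orbit has more than $(\rho-1)/\gamma$ members appears in every factorization.
- The dictionary is unique if its symmetries have no non-zero invariant subspace of dimension at most $(\log_2\rho)/\gamma$.

For example, consider the indicator vectors of all intervals in $\{1,\dots,n\}$. Every atom lies in $n-1$ dependent triples. Taking consecutive differences maps the atoms to the points $e_i-e_j$ of $\mathbb R^{n+1}$, on which the coordinate permutations act transitively. So this dictionary is unique whenever $L+\log_2k\le n/60$.

The same holds for the periodic undecimated Haar dictionary of dyadic length $n$, which has $k\le n\log_2n$. Each wavelet has at least $n/2$ distinct shifts, so only the constant atom could be ambiguous. A cover of size at most $k$ that loses only this atom has at most one new atom. But Lemma 4 requires $n-L+1\ge2$ witnesses of non-zero mean, and all of them would be new.

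*The dimensions used in [1]*

The values $n=64$, $k=441$, $L=10$ fall outside Theorem 2, but Lemma 4 applies directly. Let $W$ be spanned by $r$ independent lost atoms, and complete a basis with atoms $a_j$. Each lost atom in $W$ has at least $56-r$ witnesses, and no two of these lost atoms share one. Since $10\cdot46>441$, the lost atoms of a cover have rank at most $9$. There are then at most $\lfloor441/47\rfloor=9$ of them, and at most $9$ new atoms.

Repeat the argument with $W$ spanned by $r$ independent ambiguous atoms. Each ambiguous atom in $W$ has at least $47-r$ witnesses in $A$. Since $13\cdot34>441$, the rank of $D$ is at most $12$, and $|D|\le\lfloor441/35\rfloor=12$. Under the assumptions of Section 4, every dictionary of this size thus has at least $429$ atoms that appear in all factorizations.

## 7. Conclusions

For noiseless generic data on all independent supports, and for $L+\log_2k\le n/60$, the undetermined part of a dictionary is controlled by its redundancy. It has at most about $k/n$ atoms and dimension at most about $\log_2(k/n)$, whatever the dependencies among the non-parallel atoms.

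Several questions remain. We have not optimized the constant $60$, and our counterexample appears only at $L\approx n/2$. We have not located the change in the maximal count from $\rho/2$ to $\rho$, which occurs between $\rho\approx n/L$ and $\rho=4n$. The results also give no algorithm, and they do not address noise or data that use only a few supports.

## References

[1] M. Aharon, M. Elad, A.M. Bruckstein, On the uniqueness of overcomplete dictionaries, and a practical way to retrieve them, Linear Algebra Appl. 416 (2006) 48–67.

[2] M. de Borbon, D. Panov, A Miyaoka–Yau inequality for hyperplane arrangements in $\mathbb{CP}^n$, arXiv:2411.09573.

[3] F. Barthe, On a reverse form of the Brascamp–Lieb inequality, Invent. Math. 134 (1998) 335–361.

[4] J. Forster, A linear lower bound on the unbounded error probabilistic communication complexity, J. Comput. System Sci. 65 (2002) 612–625.

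[5] M.E. Kroeker, B. Lund, Ordinary lines, point degrees, and matroid density, arXiv:2610.21415.

[6] A. Horn, A characterization of unions of linearly independent sets, J. London Math. Soc. 30 (1955) 494–496.

[7] N. Alon, R. Pinchasi, Distinct directions and distinct distances in $\mathbb R^d$, arXiv:2508.08870.

[8] T.S. Han, Nonnegative entropy measures of multivariate symmetric correlations, Inform. Control 36 (1978) 133–156.

[9] O. Goldreich, H. Karloff, L.J. Schulman, L. Trevisan, Lower bounds for linear locally decodable codes and private information retrieval, Comput. Complexity 15 (2006) 263–296.

[10] R.J. Gardner, P. Gritzmann, Discrete tomography: determination of finite sets by X-rays, Trans. Amer. Math. Soc. 349 (1997) 2271–2295.

[11] C.J. Hillar, F.T. Sommer, When can dictionary learning uniquely recover sparse data from subsamples?, IEEE Trans. Inform. Theory 61 (2015) 6290–6297.

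[12] D.A. Spielman, H. Wang, J. Wright, Exact recovery of sparsely-used dictionaries, in: Conference on Learning Theory, 2012; arXiv:1206.5882.

[13] J.E. Cohen, N. Gillis, Identifiability of complete dictionary learning, arXiv:1808.08765.

[14] K. Peng, J. Kleinberg, N. Garg, A testable theory of atomic features, arXiv:2610.05794.

[15] R. Giryes, M. Elad, Can we allow linear dependencies in the dictionary in the sparse synthesis framework?, arXiv:1303.5655.

[16] C.J. Garfinkle, C.J. Hillar, On the uniqueness and stability of dictionaries for sparse representation of noisy signals, arXiv:1606.06997.
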